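# On the Improvement Guaranteed by Minimax Estimators When Some Normal Means Are Zero and the Rest Are Arbitrary

Claude

*Autonomous unpublished manuscript*

Stein's truncated estimator of $k$ normal means (known common variance, sum of squares error loss) is minimax, and it keeps part of its advantage over the usual estimator when some of the means are extreme. We determine how much can be kept. Suppose that at least $\ell$ unspecified means are zero and that nothing is known about the others. The largest risk reduction that a minimax estimator can guarantee is zero for $\ell\le2$, and has order $(\ell^2/k)\log(ek/\ell)$ for all $3\le\ell\le k$. Its exact asymptotic value is found whenever $\ell\to\infty$, and an estimator that does not use $\ell$ attains any prescribed fraction of this value, short of one, for all large $\ell$. The minimaxity requirement is asymptotically free if and only if $\liminf\log\ell/\log k\ge1/9$. Below this threshold, as long as $\ell/\log k\to\infty$, it costs an explicit fraction of the reduction that is under 3% in the limit. When $\ell=o(\sqrt{\log k})$ it costs almost all of it.

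KEY WORDS: Stein effect; Truncated estimator; Extreme means; Minimaxity; Least favorable prior; Adaptive estimator.

## 1. INTRODUCTION

Suppose that $X\sim N_k(\theta,I)$ is observed, with $k\ge3$, and that an estimator $\delta$ of $\theta$ has risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. Its improvement over the usual estimator $X$ is

$$D(\theta,\delta)=k-R(\theta,\delta),$$

and $\delta$ is minimax exactly when $D(\theta,\delta)\ge0$ for every $\theta\in\mathbb R^k$. The estimator of James and Stein (1961) is minimax, but a single very large $\theta_i$ destroys its improvement.

To prevent this, Stein (1981) truncated the observations at an order statistic. Write $Z_{(1)}\le\dots\le Z_{(k)}$ for the ordered $|X_i|$. For $3\le j\le k$, his estimator and its improvement are

$$\delta^{(j)}_i(X)=X_i-\frac{(j-2)\operatorname{sgn}(X_i)(|X_i|\wedge Z_{(j)})}{\sum_m X_m^2\wedge Z_{(j)}^2},\qquad D(\theta,\delta^{(j)})=E_\theta\frac{(j-2)^2}{\sum_m X_m^2\wedge Z_{(j)}^2}.\tag{1.1}$$

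Dey and Berger (1983) studied the choice of $j$ under heavy-tailed priors and proposed selecting it from the data. Their comparisons are within the family (1.1). Behind them is a question about all estimators: how much of the Stein effect can be protected against extreme means without giving up minimaxity?

Let $\Theta_\ell$ be the set of $\theta$ having at least $\ell$ zero coordinates, and define

$$\Delta^*(k,\ell)=\sup_{\delta\ \text{minimax}}\ \inf_{\theta\in\Theta_\ell}D(\theta,\delta),\qquad \Delta(k,\ell)=\sup_{\delta}\ \inf_{\theta\in\Theta_\ell}D(\theta,\delta).\tag{1.2}$$

Thus $\Delta^*$ is the best guarantee available when $k-\ell$ of the means may be anywhere, and $\Delta^*/\Delta$ measures the effect of insisting on minimaxity. We find the order of $\Delta^*$ for every $k$ and $\ell$, and its asymptotic value whenever $\ell\to\infty$. In particular, if $\ell\to\infty$ and $\ell/k\to0$, then

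$$\Delta^*(k,\ell)\sim\left\{1-\left(3-\sqrt{\frac{8\log k}{\log(k/\ell)}}\right)_+^2\right\}\frac{\ell^2}{\pi^2k}\log\frac k\ell .\tag{1.3}$$

The unconstrained quantity $k-\Delta$ is the minimax risk over an $\ell_0$ ball. It has mostly been studied when nearly all, or a fixed fraction, of the means vanish (Donoho, Johnstone, Hoch, and Stern 1992; Johnstone 1994; Donoho, Johnstone, and Montanari 2013). It then reduces to a one-dimensional problem of minimum Fisher information, considered by Mallows (1978), Bickel (1983), and Bickel and Collins (1983); see also Koenker and Gu (2026). That literature does not require the risk to stay below $k$ outside the ball. Neither do the regret bounds of nonparametric empirical Bayes theory (Jiang and Zhang 2009; Chen and Wu 2026), which also restrict the size of the means. Zhou and Hwang (2005) and Maruyama (2014) give minimax estimators that exploit zero coordinates, but do not evaluate (1.2).

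The factor in braces in (1.3) is invisible in the one-dimensional problem. It comes from information carried by pairs of observations. When the factor is below one, the least favorable prior that we construct is a mixture of two product priors.

Section 2 states the results and proves the upper bounds. Section 3 constructs a minimax estimator that attains them without knowledge of $\ell$. The longer calculations are in the Appendix. Throughout, $L=\log k$, $\varphi$ is the standard normal density, and $\zeta$ is a standard normal variable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. THE OPTIMAL GUARANTEED IMPROVEMENT

Let $I(f)=\int|\nabla f|^2/f$. If a prior $\Pi$ gives $X$ the marginal density $m$, its Bayes risk is $k-I(m)$ (Brown 1971). Since $D\ge0$ for a minimax estimator,

$$\Pi(\Theta_\ell)\,\Delta^*(k,\ell)\le I(m).\tag{2.1}$$

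For $0\le y\le1$ define

$$J(y)=\inf\{I(\varphi*G):G\text{ a probability on }\mathbb R,\ G\{0\}\ge y\}.$$

Put $\alpha=\log\ell/\log k$ and

$$\kappa(\alpha)=\begin{cases}1-\big(3-\sqrt{8/(1-\alpha)}\big)^2,&0\le\alpha<1/9,\\ 1,&1/9\le\alpha\le1.\end{cases}\tag{2.2}$$

The first lemma collects the facts needed about the one-dimensional problem.

**Lemma 2.1.**

(i) $J$ is continuous and nondecreasing, and $J(y)\sim\pi^{-2}y^2\log(1/y)$ as $y\to0$. Hence $c\le J(y)/\{y^2\log(e/y)\}\le C$ on $(0,1]$.

(ii) If $\ell\ge1$ and $\ell/k\to0$, then $\Delta(k,\ell)\ge(1-o(1))kJ(\ell/k)$.

(iii) For each $\eta'>0$ there are finitely many $\psi_a\in C_c^\infty(\mathbb R)$ such that every probability $G$ satisfies
$$\max_a\int(2\psi_a'-\psi_a^2)(\varphi*G)\ge J(G\{0\})-\eta'.$$

*Proof.* See the Appendix. ∎

**Theorem 2.1.**

(i) If $\ell\to\infty$ in any manner, with $\ell\le k$, then
$$\Delta^*(k,\ell)\sim\kappa(\alpha)\,kJ(\ell/k).$$

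(ii) For all $3\le\ell\le k$,
$$c\,\frac{\ell^2}k\log\frac{ek}\ell\le\Delta^*(k,\ell)\le C\,\frac{\ell^2}k\log\frac{ek}\ell .$$

(iii) If $\ell\le2$, then $\Delta^*(k,\ell)=0$.

**Theorem 2.2.** Let $k\to\infty$, with $1\le\ell\le k$.

(i) If $\ell/L\to\infty$, then $\Delta^*/\Delta=\kappa(\alpha)+o(1)$.

(ii) For all $k$ and $\ell$, $\Delta(k,\ell)\ge L^2/(1152k)$. Consequently $\Delta^*/\Delta\to0$ if $\ell=o(\sqrt L)$.

(iii) $\Delta^*/\Delta\to1$ if and only if $\liminf\alpha\ge1/9$.

*Table 1. Limiting value of $\Delta^*/\Delta$ when $\ell/\log k\to\infty$*

| limit of $\alpha$ | 0 | .02 | .04 | .06 | .08 | .10 | $\ge1/9$ |
|---|---|---|---|---|---|---|---|
| $\kappa$ | .9706 | .9796 | .9872 | .9932 | .9974 | .9997 | 1 |

Two frequencies govern both the prior and the estimator. Roughly speaking, single observations make usable the Fourier coefficients of the empirical distribution of the means up to frequency $T=\sqrt{\log(k/\ell)}$. Pairs make their squares usable up to frequency $S=\sqrt{L/2}$, and a square contributes nonnegatively to the improvement whatever $\theta$ may be. We shall always arrange that

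$$T/\sqrt2\le S\le3T/4,\qquad b=2S-T,\qquad d=T-S.\tag{2.3}$$

The function $\kappa$ arises from the identity $8bd=T^2-(3T-4S)^2$, and $\alpha=1/9$ corresponds to $S=3T/4$.

The next lemma gives two priors, one of which has an atom at zero. Each has a nearly smooth marginal, and their average has a much smoother one.

**Lemma 2.2.** Fix $0<\eta<1/2$ and assume (2.3). For $y>0$ put $p=b/(2d)\in(1/2,1]$ and $z=yb/\{(1-\eta)\pi\}$. Suppose that $T$ is sufficiently large and $zT$ sufficiently small, depending only on $\eta$. Then there are probabilities $G_1,G_2$ with $G_1\{0\}=y$, and a density $f_0$ with $|f_0'/f_0|\le2z$, such that $\varphi*G_a=f_0(1+v_a)$, where

$$\sup(|v_a|+|v_a'|)\le CTe^{-S^2/2},\qquad \int(v_a^2+v_a'^2)f_0\le CzT^3e^{-S^2},\tag{2.4}$$

$$\int\{pv_1'+(1-p)v_2'\}^2f_0\le CzT^3e^{-T^2}.\tag{2.5}$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.1.* The lower bounds in (i) and (ii) follow from Theorem 3.1 below and Lemma 2.1(i). For the upper bounds, product priors in (2.1) give

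$$P\{\operatorname{Bin}(k,y)\ge\ell\}\,\Delta^*\le kJ(y).\tag{2.6}$$

At $y=\ell/k$ the probability is at least $1/2$, because an integer binomial mean is a median. This proves the upper bound in (ii).

Now let $\ell\to\infty$ and $y=1\wedge(1+\eta)\ell/k$, so that the probability in (2.6) tends to one. By Lemma 2.1(i), $J(y)/J(\ell/k)\to1$ as $\eta\to0$, uniformly in $\ell/k$. This settles the case $\alpha\ge1/9$.

When $\alpha<1/9$, apply Lemma 2.2 with this $y$ and with

$$T^2=(1+\eta)\log(k/\ell),\qquad S^2=(1+\eta)L/2 .$$

Then (2.3) holds and $8bd=\kappa(\alpha)T^2$. Take $\Pi=p_1G_1^{\otimes k}+p_2G_2^{\otimes k}$, where $p_1=p$ and $p_2=1-p$. Its marginal is $m=\mathcal Lf_0^{\otimes k}$, with

$$\mathcal L(x)=\sum_ap_a\prod_j(1+v_a(x_j)).$$

Let $E_0$ and $P_0$ refer to $f_0^{\otimes k}$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f_0)$, and put $\epsilon_k=\ell T^4k^{-(1+\eta)/2}$. The $v_a$ have mean zero under $f_0$, and $k\int(v_a^2+v_a'^2)f_0\le C\epsilon_k$ by (2.4). Therefore, using (2.5),

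$$\begin{aligned}E_0|\nabla\mathcal L|^2&=k\sum_{a,a'}p_ap_{a'}\langle v_a',v_{a'}'\rangle(1+\langle v_a,v_{a'}\rangle)^{k-1}\\&=k\int(p_1v_1'+p_2v_2')^2f_0+O(\epsilon_k^2)=o(\ell^2/k).\end{aligned}$$

Under $P_0$ the variables $\log(1+v_a(X_j))$ are independent and bounded by $Ck^{-1/4}$. Their sum has mean and variance $O(\epsilon_k)=O(k^{-1/4})$. Bernstein's inequality thus gives $P_0(\mathcal L<1/2)\le2\exp(-ck^{1/4})$. Also $|\nabla\log\mathcal L|^2\le k$ by (2.4). Splitting according to whether $\mathcal L<1/2$, we get $E_0(|\nabla\mathcal L|^2/\mathcal L)=o(\ell^2/k)$.

The triangle inequality in $L^2(m)$ now gives $I(m)\le(1+o(1))4z^2k$. Since $\Pi(\Theta_\ell)\ge p-o(1)$, (2.1) yields

$$\Delta^*\le(1+o(1))\frac{4z^2k}p=(1+o(1))\frac{(1+\eta)^3}{(1-\eta)^2}\,\kappa(\alpha)\frac{\ell^2}{\pi^2k}\log\frac k\ell .$$

Letting $\eta\to0$ completes the upper bound in (i).

For (iii), suppose that a minimax $\delta$ has $D\ge a>0$ on $\Theta_2$. Give $\theta_3,\dots,\theta_k$ independent $N(0,\sigma^2)$ priors and average $(\delta_1,\delta_2)$ over $X_3,\dots,X_k$. The last $k-2$ coordinates have Bayes risk at least $k-2-k/\sigma^2$. The resulting bivariate estimator therefore has risk at most $2+k/\sigma^2$ everywhere, and at most $2-a+k/\sigma^2$ at the origin. Take a weak limit point in $L^2(N_2(0,I))$ as $\sigma\to\infty$. Risk is weakly lower semicontinuous, by convexity and Fatou's lemma, so the limit dominates the usual bivariate estimator. This contradicts its admissibility (Stein 1956). Finally, $\Theta_\ell\supset\Theta_2$ for $\ell\le 2$. ∎

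*Proof of Theorem 2.2.* (i) It suffices to show that $\Delta\sim kJ(\ell/k)$. The lower bound is Lemma 2.1(ii) if $\ell/k\to0$, and follows from $\Delta\ge\Delta^*$ if $\ell/k$ is bounded away from zero.

For the upper bound, let $\theta\sim G^{\otimes k}$ with $G\{0\}\ge1\wedge(1+\eta)\ell/k$. Put $\xi=X-\theta$ and $\mathcal A=\{\theta\in\Theta_\ell\}$. Then $P(\mathcal A^c)\le e^{-c\eta^2\ell}$, which is eventually smaller than any power of $1/k$. Maximizing the conditional improvement given $X$ shows that

$$P(\mathcal A)\,\Delta\le E\frac{|E(\xi1_{\mathcal A}\mid X)|^2}{P(\mathcal A\mid X)}.$$

The event $\mathcal B=\{P(\mathcal A\mid X)<1-\eta\}$ has probability at most $P(\mathcal A^c)/\eta$. By the Cauchy–Schwarz inequality it contributes at most $E|\xi|^21_{\mathcal B}=o(1/k)$. Since $E|E(\xi\mid X)|^2=kI(\varphi*G)$, its complement contributes at most

$$(1-\eta)^{-1}\Big\{\sqrt{kI(\varphi*G)}+\sqrt{E|\xi|^21_{\mathcal A^c}}\Big\}^2,$$

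and $E|\xi|^21_{\mathcal A^c}=o(1/k)$. Minimize over $G$ and let $\eta\to0$.

(ii) With $q=P(|\zeta|\le1)$, put

$$h=1-q^{-1}1_{[-1,1]},\qquad H=1-(2q)^{-1}1_{[-2,2]},\qquad v(x)=\int_0^x(H-h).$$

Then $|h|\le1$, $1/4\le H\le1$, $Eh(\zeta)=0$, and $|v|\le1_{[-2,2]}$. Let $a=L/(96k)$ and $\delta=X-g$, where

$$g_i=a\Big\{\operatorname{sgn}(X_i)(|X_i|\wedge2)+k^{1/4}v(X_i)\prod_{j<i}h(X_j)\prod_{j>i}H(X_j)\Big\}.$$

If $\nu$ is the number of observations in $[-2,2]$, then $|g|^2\le8ka^2+a\nu$. By telescoping,

$$\operatorname{div}g=a\Big\{\nu+k^{1/4}\prod H(X_j)-k^{1/4}\prod h(X_j)\Big\}.$$

The last product has mean zero on $\Theta_1$. There, Stein's (1981) identity $D=E(2\operatorname{div}g-|g|^2)$ gives

$$D\ge aE(\nu+2k^{1/4}4^{-\nu})-8ka^2\ge aL/6-8ka^2=L^2/(1152k).$$

The second inequality uses $k^{1/4}4^{-\nu}\ge(L/4-\nu\log4)_+$. The consequence follows from Theorem 2.1(ii) and (iii).

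(iii) Sufficiency follows from (i). If $\liminf\alpha<1/9$, pass to a subsequence on which $\alpha$ has a limit below $1/9$ and $\ell$ either is bounded or tends to infinity. In the first case use (ii). In the second use Theorem 2.1(i) and Lemma 2.1(ii). ∎

*Remark 1.* When $\ell\ge3$ and $\ell/k\to0$, no fixed truncation point attains the optimal order. By (1.1),

$$D(\theta,\delta^{(j)})\le\frac{(j-2)^2\,EZ_{(j)}^{-2}}{k-j+1}.$$

Set $\ell$ means to zero and send the others to infinity. Dominated convergence applies, since $|X_i|$ increases stochastically with $|\theta_i|$. For $j>\ell$ the bound tends to zero. For $j\le\ell$, comparison with uniform order statistics bounds the limit of $EZ_{(j)}^{-2}$ by $(2/\pi)\ell(\ell-1)/\{(j-1)(j-2)\}$. Hence $\delta^{(j)}$ guarantees at most $(2/\pi)\ell^2/(k-\ell)$, which misses the factor $\log(k/\ell)$.

*Remark 2.* Theorem 2.2 concerns ratios of improvements. Near $\ell=k^{1/9}$ the improvements themselves are very small. We have not found the exact constant in $\Delta^*$ for fixed $\ell\ge3$, or the order of $\Delta$ when $\ell=o(\log k)$.

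## 3. AN ADAPTIVE MINIMAX ESTIMATOR

Like Dey and Berger (1983), we want the data to decide how many means are to be treated as extreme. This can be done at an arbitrarily small cost when $\ell$ is large.

**Theorem 3.1.** For each $0<\varepsilon<1$ there are $\ell_0$ and $c_\varepsilon>0$ with the following property. For every $k\ge3$ there is a minimax estimator $\delta^*$, depending only on $k$ and $\varepsilon$, such that for all $\ell$ and all $\theta\in\Theta_\ell$,

$$D(\theta,\delta^*)\ge\begin{cases}(1-\varepsilon)\,\kappa(\alpha)\,kJ(\ell/k),&\ell\ge\ell_0,\\ c_\varepsilon\,kJ(\ell/k),&\ell\ge3.\end{cases}$$

For $\delta=X-g$ and fixed $\theta$, write the improvement as

$$D(g)=2\Lambda(g)-\|g\|^2,\qquad \Lambda(g)=E(X-\theta)^tg,\qquad\|g\|^2=E|g|^2.$$

It is concave in $g$. For the Lipschitz fields used below, $\Lambda(g)=E\operatorname{div}g$. Define

$$w(x)=\frac1{\pi(1+x^2)},\quad W(x)=\int_0^xw,\quad\bar w=\varphi*w,\quad N=\sum_jw(X_j),\quad\rho=EN=\sum_j\bar w(\theta_j).$$

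Thus $N$ is a smooth count of the observations near zero. Note that $|W|\le1/2$, $|w'|\le w$, and $w\le C\bar w$. Let $N^-$ be $N$ with its two largest terms removed, and put

$$r=r(\theta)=E\{(1+N)N^-\}.$$

When $N>1$ we have $N^-\ge N-2/\pi\ge N/3$. Hence

$$E(N^21_{N>1})\le3r,\qquad\text{and}\qquad\rho^2\le4r\ \text{ if }\rho\ge2.\tag{3.1}$$

Stein's truncated estimators provide a reserve of improvement against which all later errors will be charged.

**Lemma 3.1.** There is a field $g^0$ with $kD(g^0)\ge r/25$ for all $\theta$.

*Proof.* Let $g^1=\sum_{j\ge3}(X-\delta^{(j)})/\{2(j-2)^2\}$. The weights sum to less than one, so concavity and (1.1) give

$$kD(g^1)\ge\tfrac12E\sum_{j\ge3}Z_{(j)}^{-2}\ge EN^-.$$

For $g^2_i=4k^{-1}W(X_i)(N-1)_+$, differentiation gives

$$kD(g^2)\ge E\{(4N^2-12N)1_{N>1}\}\ge4E(N^21_{N>1})-36EN^-.$$

Take $g^0=.99g^1+.01g^2$. ∎

We also need unbiased estimates of certain functions of $\theta_i$. Suppose that $F$ is entire, even, real on $\mathbb R$, and satisfies $|F(x+iu)|\le CTe^{t|u|}w(x)$. Put $\tilde F(x)=EF(x+i\zeta)$. Then $\tilde F$ is real and even, and

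$$\varphi*\tilde F=F,\qquad\int\tilde F=\int F,\qquad|\tilde F|\le CTe^{t^2/2}w.\tag{3.2}$$

These follow, in turn, from the mean value property, a shift of contour, and $Ee^{t|\zeta|}\le2e^{t^2/2}$. Jin and Cai (2007) use deconvolution of this kind to estimate the proportion of zero means.

Let $\operatorname{sinc}x=(\sin x)/x$. Given (2.3) with $T\ge4$, define

$$A(x)=\sqrt{\frac b{2\pi}}\operatorname{sinc}\frac{bx}2,\qquad B(x)=\sqrt{\frac d\pi}\cos\frac{Sx}2\operatorname{sinc}\frac{dx}2 .$$

Their Fourier transforms are multiples of the indicators of $\{|u|<b/2\}$ and $\{b/2<|u|<T/2\}$, and they are orthonormal in $L^2(\mathbb R)$. Since $|\operatorname{sinc}z|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$, (3.2) applies to $AB$ and $A^2$ with $t=S$, and to $B^2$ with $t=T$. Put

$$U_1=\widetilde{AB},\qquad U_2=\widetilde{A^2}-w,\qquad U_3=\widetilde{B^2}-w,\qquad V_a(x)=\int_0^xU_a.$$

Each $U_a$ is even and integrates to zero. With $t_1=t_2=S$ and $t_3=T$, it follows that

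$$|U_a|\le CTe^{t_a^2/2}w,\qquad V_a^2\le CT^2e^{t_a^2}w.\tag{3.3}$$

Fix $0<\eta<1/10$ and $\lambda=4/\eta^2$. Write $\Gamma_A$, $\Gamma_B$, and $\Gamma_{AB}$ for the sums of $A^2$, $B^2$, and $AB$ over $\theta_1,\dots,\theta_k$. The main part of the estimator is designed to have improvement close to $Q/k$, where

$$Q=4\rho\Gamma_B+\lambda\{\Gamma_{AB}^2+(\Gamma_A-\rho)^2\}.\tag{3.4}$$

This is nonnegative for every $\theta$. On $\Theta_\ell$ it matches the bound of Section 2.

**Lemma 3.2.** If $\theta\in\Theta_\ell$, then $Q\ge(1-5\eta)\,8bd\,\ell^2/\pi^2$.

*Proof.* Let $H=2\ell A(0)B(0)$. Then $4H^2=8bd\ell^2/\pi^2$ and $\Gamma_A\ge\ell A(0)^2\ge H/3$. If $|\Gamma_{AB}|$ or $|\Gamma_A-\rho|$ is at least $\eta H$, then $Q\ge4H^2$. Otherwise $\rho\ge(1-3\eta)\Gamma_A$. Moreover

$$\sqrt{\Gamma_A\Gamma_B}+\Gamma_{AB}\ge\sum_j(|AB|+AB)(\theta_j)\ge H,$$

so that $\Gamma_A\Gamma_B\ge(1-\eta)^2H^2$. The result follows. ∎

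The frequencies will be selected by $N$. Let $M\ge1$ be large and $y_0>0$ small, both depending only on $\eta$, and suppose that $k$ is large. Choose powers of two $n_0\in[M\sqrt L,2M\sqrt L)$ and $n_1\in(y_0k/2,y_0k]$. The powers of two from $n_0$ to $n_1$ will be called levels. For a level $n$ put

$$\chi_n(x)=\cos^2\{\tfrac\pi2\log_2(x/n)\}\,1_{[n/2,2n]}(x),$$

except that $\chi_{n_0}=1$ below $n_0$ and $\chi_{n_1}=1$ above $n_1$. These functions sum to one, and $\sqrt{\chi_n}$ has Lipschitz constant at most $C/n$. Subscripts on $N$ will indicate omitted terms. There are three kinds of level.

*Middle levels,* $n_0<n<n_1$. Take

$$T^2=(1-\eta)\log(k/n),\qquad S=\min\{3T/4,\sqrt{(1-\eta)L/2}\}.$$

Then (2.3) holds and $8bd=\kappa(\log n/L)T^2$. Define

$$h_n(x,x')=\{4W(x)+2V_3(x)\}w(x')+\tfrac\lambda2\{V_1(x)U_1(x')+V_2(x)U_2(x')\},$$

$$g_i^{[n]}=\frac1k\sum_{j\ne i}\chi_n(N_{ij})\,h_n(X_i,X_j).\tag{3.5}$$

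The term in $W$ is a limited translation toward zero, in the spirit of Efron and Morris (1972) and of (1.1). The other terms oscillate, and die out away from the origin.

*The lowest level.* Here triples replace pairs. Let $K(x)=(T_0/2\pi)\operatorname{sinc}^2(T_0x/2)$ with $T_0=\sqrt L/2$, and let $V_0(x)=\int_0^x(\tilde K-w)$. Define

$$g_i^{[n_0]}=\frac{\eta V_0(X_i)}{kn_0}\sum_{j,m}\chi_{n_0}(N_{ijm})\{\tilde K(X_j)\tilde K(X_m)+\tilde K(X_j)w(X_m)+w(X_j)w(X_m)\},\tag{3.6}$$

where the sum is over ordered pairs with $i,j,m$ distinct.

*The highest level.* Here a positive fraction of the observations is near zero, and exponential weighting of unbiased risk estimates suffices. Take $\psi_1,\dots,\psi_s$, with $s\ge2$, from Lemma 2.1(iii) for $\eta'=\eta y_0^2$. Put $\hat J_a=k^{-1}\sum_j(2\psi_a'-\psi_a^2)(X_j)$, and let $\pi_a$ be probabilities proportional to $\exp(\hat J_a\log s/\eta')$. Define

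$$g_i^{[n_1]}=\chi_{n_1}(N)\sum_a\pi_a\psi_a(X_i).\tag{3.7}$$

Finally let $g=\sum_ng^{[n]}$. Write $\tau_\ell=\kappa(\alpha)k^2J(\ell/k)$ for $\ell\ge3$, and $\tau_0=0$. Note that $\Theta_0=\mathbb R^k$.

**Lemma 3.3.** There is an absolute constant $C_1$ such that, for suitable $M$, $y_0$, and $k_0$ depending only on $\eta$,

$$kD(g)\ge\min\{(1-C_1\eta)\tau_\ell,\ c\eta M^{-1}\ell^3L\}-C_1\eta r$$

whenever $k\ge k_0$, $\theta\in\Theta_\ell$, and either $\ell=0$ or $\ell\ge3$.

*Proof.* See the Appendix. ∎

*Proof of Theorem 3.1.* Choose $\eta$ with $26C_1\eta\le\varepsilon$. For $k\ge k_0$ let

$$\delta^*(X)=X-(1-25C_1\eta)\,g-25C_1\eta\,g^0.\tag{3.8}$$

By concavity and Lemmas 3.1 and 3.3, the reserve covers the error term, and

$$kD(\theta,\delta^*)\ge(1-25C_1\eta)\min\{(1-C_1\eta)\tau_\ell,\ c\eta M^{-1}\ell^3L\}.$$

The case $\ell=0$ is minimaxity. Since $\tau_\ell\le C\ell^2L$, the minimum equals its first argument for $\ell\ge\ell_0(\eta)$, and is at least a fixed multiple of $\tau_\ell$ for all $\ell\ge3$.

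For $k<k_0$ use $X-g^0$, and take $\ell_0\ge k_0$. This suffices because $r\ge c$ on $\Theta_3$. ∎

*Remark 3.* The estimator (3.8) is exactly minimax, but its constants have not been optimized, and the $\psi_a$ come from a compactness argument. It shows what is attainable. We do not propose it as a replacement for (1.1) at moderate $k$.

## APPENDIX

### Proof of Lemma 2.2

Concealing an atom in a lattice goes back to Mallows (1978), and Diakonikolas et al. (2025) use a lattice with Gaussian weights for a related purpose. We need a deformed lattice and a companion for it. Both are measures of the type introduced by Clark (1972).

Let $q=(1-p)/p<1$ and

$$\beta_1(u)=e^{iSu}\frac{q+e^{idu}}{1+qe^{idu}},\qquad\beta_2(u)=-e^{iSu}.$$

On the real line $\beta_a=e^{i\Phi_a}$, with $\Phi_a$ smooth and $\Phi_a'\ge S$. Let $\mu_a$ put mass $2\pi/\Phi_a'(u)$ at each $u$ where $\beta_a(u)=1$. Since $\beta_1(0)=1$ and $\Phi_1'(0)=S+d(2p-1)=2b$, we have $\mu_1\{0\}=\pi/b$.

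Both functions are analytic in the upper half-plane. At height $h$ they satisfy $|\beta_a|\le e^{-Sh}$, and

$$|p\beta_1+(1-p)\beta_2|=\left|\frac{p(1-q^2)e^{iTu}}{1+qe^{idu}}\right|\le e^{-Th}.\tag{A.1}$$

Let $\gamma$ be a real polynomial times a Gaussian function. Changing variables to $\Phi_a$, and using the fact that the Poisson kernel is an approximate identity, gives

$$\int\gamma\,(d\mu_a-du)=\lim_{t\uparrow1}2\operatorname{Re}\sum_{j\ge1}t^j\int\gamma\beta_a^j\,du .$$

Move the contours to height $h\ge1$ and sum the geometric series. This yields

$$\Big|\int\gamma\,(d\mu_a-du)\Big|\le Ce^{-Sh}\int|\gamma(u+ih)|\,du.\tag{A.2}$$

For $p\mu_1+(1-p)\mu_2$ the same bound holds with $e^{-Th}$ in place of $e^{-Sh}$. Indeed, (A.1) handles $j=1$, and $2S\ge T$ handles $j\ge2$.

Put $\omega(u)=e^{-u^2/(2T^2)}$ and

$$Y_a(x)=\int\varphi(x-u)\,\omega(u)\,(d\mu_a-du).$$

For $h\le T$ we have $|\omega(u+ih)|\le Ce^{-|u|/T}$ and $|\varphi(x-u-ih)|=e^{h^2/2}\varphi(x-u)$. Thus (A.2) with $h=S$ gives

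$$|Y_a(x)|+|Y_a'(x)|\le CTe^{-S^2/2}e^{-|x|/T}.\tag{A.3}$$

With $h=T$, the same bound follows for $pY_1+(1-p)Y_2$, with $S$ replaced by $T$.

Let $G_0$ have density $ze^{-2z|u|}$, and let $f_0=\varphi*G_0$. Then $|f_0'/f_0|\le2z$ and $cze^{-2z|x|}\le f_0(x)\le z$. Define

$$G_a=(1-e_a)G_0+(1-\eta)z\,\omega\cdot(\mu_a-du),\qquad e_a=(1-\eta)z\int Y_a .$$

This measure has total mass one. It is nonnegative under the hypotheses, because $e_a$ is small by (A.3) and $\omega(u)\le e^{2z^2T^2}e^{-2z|u|}$. Also $G_1\{0\}=(1-\eta)z\pi/b=y$.

Finally, $v_a$ is the function $(1-\eta)zY_a/f_0$ minus its mean under $f_0$. If $4zT\le1$, this function and its derivative are bounded by $CTe^{-S^2/2}e^{-|x|/(2T)}$. This proves (2.4). The bound for $pY_1+(1-p)Y_2$ proves (2.5) in the same way. ∎

### Proof of Lemma 2.1

Apply Lemma 2.2 with $T^2=(1+\eta)\log(1/y)$ and $S=3T/4$, so that $p=1$ and $b=T/2$. As $y\to0$,

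$$\sqrt{J(y)}\le2z+\Big(\int\frac{v_1'^2f_0}{1+v_1}\Big)^{1/2}=(1+o(1))\frac{yT}{(1-\eta)\pi}.$$

For the reverse inequality take $T^2=(1-\eta)\log(1/y)$, $K(x)=(T/2\pi)\operatorname{sinc}^2(Tx/2)$, and $z=yK(0)$. Let

$$\psi(x)=4z\Big\{W(x)+(1-\eta)\int_0^x(\tilde K-w)\Big\}.$$

As in (3.3), $\psi^2\le4(1+\eta)z^2+C\eta^{-1}z^2T^2e^{T^2}w$. The last term is at most $8\eta zw$ for small $y$. Hence

$$\varphi*(2\psi'-\psi^2)\ge8(1-\eta)zK-4(1+\eta)z^2.$$

The integral of the right side against any $G$ with $G\{0\}\ge y$ is at least $4(1-3\eta)z^2$. This quantity is therefore a lower bound for $J(y)$. Applying $x-\psi(x)$ to each coordinate, with $y=\ell/k$, shows that it is also a lower bound for $\Delta/k$. Letting $\eta\to0$ proves the asymptotic formula and (ii).

For the remaining statements we use the variational formula (compare Huber 1964)

$$I(\varphi*G)=\sup_{\psi\in C_c^\infty}\int(2\psi'-\psi^2)(\varphi*G).$$

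It holds for all subprobabilities $G$, by integration by parts and completion of the square. These $G$ form a vaguely compact set. On it each integral above is continuous, and $G\mapsto G\{0\}$ is upper semicontinuous. Moreover $I(\varphi*G)\ge J(G\{0\})$ on the whole set: supply the missing mass by a very diffuse normal distribution, and use the subadditivity of $I$.

These facts show that $J$ is lower semicontinuous. It is also nondecreasing and convex, and hence continuous on $[0,1]$. The sets

$$\Big\{G:\int(2\psi'-\psi^2)(\varphi*G)>J(G\{0\})-\eta'\Big\}$$

are therefore open and cover the subprobabilities. A finite subcover gives (iii). ∎

### Proof of Lemma 3.3

Here $O$ and $o$ refer to $k\to\infty$, uniformly in $\theta$ and $\ell$, with $\eta$, $M$, and $y_0$ fixed. Put $p_n=E\chi_n(N)$, so that $\sum p_n=1$. Since $\rho\ge\ell\bar w(0)$, we have $\ell\le C\rho$ and $\tau_\ell\le C\rho^2L$.

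For $n>n_0$, let $\hat g^{[n]}$ be the field (3.5) or (3.7) with the factor $\chi_n$ deleted, and set

$$\Xi_n=2k\Lambda(g^{[n]})-kE\{\chi_n(N)|\hat g^{[n]}|^2\}.$$

At a middle level, (3.3) gives $|h_n(x,x')|\le C\{1+\sqrt{kw(x)}\}w(x')$ for large $k$. Hence

$$\frac1k\sum_i\Big\{\sum_{j\ne i}|h_n(X_i,X_j)|\Big\}^2\le CN^2(1+N).\tag{A.4}$$

Let $u_a=\varphi*U_a$, so that $u_1=AB$, $u_2=A^2-\bar w$, and $u_3=B^2-\bar w$. Each satisfies $|u_a|\le CT\bar w$. Since $X_i$, $X_j$, and $N_{ij}$ are independent,

$$2k\Lambda(g^{[n]})=\sum_{i\ne j}q_{ij}\,E\chi_n(N_{ij}),\tag{A.5}$$

where

$$q_{ij}=\{8\bar w(\theta_i)+4u_3(\theta_i)\}\bar w(\theta_j)+\lambda\sum_{a=1}^2u_a(\theta_i)u_a(\theta_j).$$

We have $A^2,B^2\le CT$, and $\Gamma_A,\Gamma_B\le CT\rho$, and $(\sum_j|u_1(\theta_j)|)^2\le\Gamma_A\Gamma_B$. Consequently

$$\sum_{i,j}q_{ij}=4\rho^2+Q,\qquad\sum_i|q_{ii}|\le C\lambda T(\rho+\Gamma_A),\qquad\sum_{i,j}|q_{ij}|\le C\lambda T\rho(\rho+\Gamma_A)\le C\lambda T^2\rho^2.\tag{A.6}$$

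*Step 1: The lowest level.* By independence and symmetry, the terms of (3.6) telescope to give

$$k\Lambda(g^{[n_0]})=\frac\eta{n_0}\sum_{i,j,m}E\chi_{n_0}(N_{ijm})\,\{K(\theta_i)K(\theta_j)K(\theta_m)-\bar w(\theta_i)\bar w(\theta_j)\bar w(\theta_m)\},$$

the sum being over distinct indices. Since $\chi_{n_0}$ is nonincreasing and $K\ge0$, the terms in $K$ sum to at least $p_{n_0}\ell(\ell-1)(\ell-2)K(0)^3$.

The terms in $\bar w$ sum to $E\sum\chi_{n_0}(N_{ijm})w(X_i)w(X_j)w(X_m)$. The factor $\chi_{n_0}(N_{ijm})$ vanishes unless $N\le3n_0$. Every triple contains an index that contributes to $N^-$, so on this event

$$\sum_{i,j,m}w(X_i)w(X_j)w(X_m)\le3N^2N^-\le9n_0NN^-.\tag{A.7}$$

It follows that

$$2k\Lambda(g^{[n_0]})\ge p_{n_0}\,c\eta M^{-1}\ell^3L-18\eta r.\tag{A.8}$$

Also $|\tilde K|\le C\sqrt Lk^{1/8}w$ and $V_0^2\le CLk^{1/4}w$. Together with (A.7), these give

$$\|g^{[n_0]}\|^2\le CL^3n_0k^{-5/4}r=o(r/k).\tag{A.9}$$

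*Step 2: Distant levels.* Call a middle level distant if $\rho\notin[n/4,4n]$, and call $n_1$ distant if $\rho<n_1/4$. Let $\mathcal E_n=\{n/2\le N\le2n+1\}$ for a middle level, and $\mathcal E_{n_1}=\{N\ge n_1/2\}$. All the factors $\chi_n$ in use vanish off $\mathcal E_n$. We claim that at a distant level

$$P(\mathcal E_n)\le Cr\,e^{-c(n+\rho)}.\tag{A.10}$$

If $\rho>4n$, this follows from Bernstein's inequality, since then $r\ge1$. If $\rho<n/4$, stop the sum defining $N$ when it first exceeds one. The stopped sum is below two, and conditionally the remainder is stochastically smaller than $N$. By (3.1) and Bernstein's inequality,

$$P(N\ge n/2)\le P(N>1)\,P(N\ge n/2-2)\le3re^{-cn}.$$

This proves (A.10).

Now use (A.4)–(A.6) and $T^2\le L\le n^2$. Each of

$$k|\Lambda(g^{[n]})|,\qquad kE\{\chi_n(N)|\hat g^{[n]}|^2\},\qquad p_n\tau_\ell$$

is $O((n+\rho)^4)P(\mathcal E_n)$. This holds at $n_1$ too, where each is $O(k^2)P(\mathcal E_{n_1})$. Since $n_0\to\infty$, the sum of these quantities over all distant levels is $o(r)$.

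*Step 3: The other middle levels.* There are at most five of these. For each, $n/4\le\rho\le4n$, $T\le4\rho/M$, and $\rho^2\le4r$. The Lipschitz property of $\sqrt{\chi_n}$ gives

$$|E\chi_n(N_{ij})-p_n|\le C(\sqrt{p_n}/n+n^{-2}).$$

By (A.5), (A.6), and $\Gamma_A\le\rho+\sqrt Q$,

$$|2k\Lambda(g^{[n]})-p_n(4\rho^2+Q)|\le C\lambda\{\sqrt{p_n}\,T(\rho+\Gamma_A)+T^2\}\le\frac{C\lambda}M(\rho^2+p_nQ).\tag{A.11}$$

Choose $M$ so that the last coefficient is at most $\eta$.

Next consider $kE\{\chi_n(N)|\hat g^{[n]}|^2\}$, taking the terms of $h_n$ one at a time. Since $\operatorname{Var}N\le\rho$, the term in $W$ alone gives at most

$$4E\{\chi_n(N)N^2\}\le4p_n\rho^2+C\rho^{3/2}.$$

By (3.3), the term in $V_3$ alone gives at most

$$Ck^{-1}T^2e^{T^2}n^3\le CT^2(n/k)^\eta\rho^2 .$$

For $a=1,2$ we have $E\{\sum_{j\ne i}U_a(X_j)\}^2\le CT^2(\rho^2+e^{S^2}\rho)$. By independence, the term in $V_a$ alone gives at most

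$$C\lambda^2T^4\rho^2\,\frac{\rho e^{S^2}+e^{2S^2}}k\le C\lambda^2T^4(n/k)^\eta\rho^2 .$$

Here we used $S\le T$ and $e^{2S^2}\le k^{1-\eta}$. Since $T^2\le\log(k/n)$, the last two bounds are below $\eta^2\rho^2$ when $y_0$ is small. Combining the terms by $|x+x'|^2\le(1+\eta)|x|^2+(1+\eta^{-1})|x'|^2$ gives, for large $k$,

$$kE\{\chi_n(N)|\hat g^{[n]}|^2\}\le4p_n\rho^2+C\eta\rho^2.\tag{A.12}$$

By (A.11) and (A.12), $\Xi_n\ge(1-\eta)p_nQ-C\eta r$.

It remains to compare $Q$ with $\tau_\ell$. For $\ell=0$ we need only $Q\ge0$. For $\ell\ge3$, put $t=\log(k/\ell)$. Since $\ell\le Cn\le Cy_0k$, a small $y_0$ makes $t$ as large as we please. There are two cases.

* If $n\ge\ell t$, then $\tau_\ell\le C\ell^2t\le Cn^2/t\le\eta r$.
* If $n<\ell t$, then $|\log(n/\ell)|\le\log t\le\log L$. Hence $T^2\ge(1-2\eta)t$ and $\kappa(\log n/L)=\kappa(\alpha)+o(1)$. Lemmas 3.2 and 2.1(i) then give $Q\ge(1-C\eta)\tau_\ell$.

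In every case,

$$\Xi_n\ge(1-C\eta)\,p_n\tau_\ell-C\eta r.\tag{A.13}$$

*Step 4: The highest level, when $\rho\ge n_1/4$.* Here $r\ge cy_0^2k^2$. The partial derivatives of $\chi_{n_1}(N)\pi_a$ are $O(1/k)$. The entropy of $(\pi_a)$ is at most $\log s$, so $\sum_a\pi_a\hat J_a\ge\max_a\hat J_a-\eta'$. By Jensen's inequality,

$$2\operatorname{div}g^{[n_1]}-\chi_{n_1}(N)|\hat g^{[n_1]}|^2\ge k\chi_{n_1}(N)\big(\max_a\hat J_a-\eta'\big)-O(1).$$

Each $\hat J_a$ has variance $O(1/k)$. Lemma 2.1(iii), applied to the empirical distribution of the means, gives $\max_aE\hat J_a\ge J(\ell/k)-\eta'$. Thus

$$\Xi_{n_1}\ge p_{n_1}k^2\{J(\ell/k)-2\eta y_0^2\}-O(k^{3/2}),$$

and (A.13) holds at this level as well.

*Step 5: Combining the levels.* Write

$$g=\bar g+e+g^{[n_0]},\qquad\bar g=\sum_{n>n_0}\chi_n(N)\hat g^{[n]}.$$

The field $e$ arises from the differences $\chi_n(N_{ij})-\chi_n(N)$ at the middle levels. Each difference is at most $(C/n)1_{\mathcal E_n}$, and at most three of these events occur together. By (A.4), $k|e|^2\le CN1_{N\ge n_0}$, and so $\|e\|^2=o(r/k)$ by (3.1).

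By convexity,

$$\|\bar g\|^2\le\sum_{n>n_0}E\{\chi_n(N)|\hat g^{[n]}|^2\}.$$

The right side is $O(r/k)$. This follows from Step 2, from (A.12), and from $|\hat g^{[n_1]}|^2=O(k)$ in the situation of Step 4. With (A.9) we obtain $\|g\|^2\le\|\bar g\|^2+o(r/k)$. Therefore

$$kD(g)\ge2k\Lambda(g^{[n_0]})+\sum_{n>n_0}\Xi_n-o(r).$$

Insert (A.8), use Step 2 for the distant levels, and use (A.13) for the at most six others. For large $k$,

$$kD(g)\ge p_{n_0}\,c\eta M^{-1}\ell^3L+(1-p_{n_0})(1-C_1\eta)\tau_\ell-C_1\eta r,$$

which proves the lemma. ∎
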